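\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cA}{\mathcal A}\newcommand{\cC}{\mathcal C}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cJ}{\mathcal J}\newcommand{\cL}{\mathcal L}
\newcommand{\bA}{\mathbf A}\newcommand{\bM}{\mathbf M}\newcommand{\bI}{\mathbf I}
\newcommand{\br}{\mathbf r}\newcommand{\bl}{\mathbf l}\newcommand{\bmm}{\mathbf m}
\newcommand{\bv}{\mathbf v}\newcommand{\bZ}{\mathbf Z}\newcommand{\one}{\mathbf 1}
\newcommand{\ct}{\mathbf{ct}}\newcommand{\fr}{\mathbf{fr}}\newcommand{\oc}{\mathbf{oc}}
\newcommand{\E}{\mathbb E}\newcommand{\hE}{\widehat{\mathbb E}}\newcommand{\vt}{\vartheta}
\newcommand{\capa}{\mathsf{cap}}
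\DeclareMathOperator{\var}{Var}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for the Convergence of $k$-Tuple Frequencies in Linearly Growing Mutation Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data stored in the DNA of a living organism is gradually rewritten by mutations. A mutation system models this by repeatedly replacing a uniformly chosen symbol with a random word of bounded length. Elishco proved that, for fixed $k$, the frequencies of $k$-tuples converge in probability if all symbols have the same expected replacement length and two spectral conditions hold. We remove these assumptions for linearly growing systems, allow deletions, and let $k$ grow with the number $n$ of mutations.

In every mutation system, almost surely on the event that the word grows linearly, the frequencies converge to a random mixture of finitely many stationary measures. For $k\sim c\log n$, apart from finitely many critical values of $c$, the total variation distance from the limit tends to the weight of the components whose entropy exceeds $1/c$. If every component satisfies a spectral gap condition and has entropy below its capacity, the transitions have a Gaussian profile of width $\sqrt{\log n}$. The growth assumption cannot be dropped. There are systems without deletions, with length of order $n^b$ for $b$ arbitrarily close to $1$, whose symbol frequencies do not converge in probability.
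\end{abstract}

\section{Introduction}

DNA is an attractive storage medium because it is dense and durable. A message may be kept in synthesized molecules (in-vitro storage) or written into the genome of a living organism (in-vivo storage) \cite{Shipman}. In the second case the message is copied with its host, and duplications, substitutions, insertions and deletions accumulate in it. This has led to work on codes that correct such errors \cite{Jain}, on the number of words that they can generate \cite{FSB}, and on the entropy of the resulting random words \cite{EFSB}.

This paper concerns the frequencies of $k$-tuples after $n$ mutations. Lou, Farnoud, Schwartz and Bruck \cite{Lou} used stochastic approximation to find their almost sure limit sets in two families of duplication systems. The work closest to ours is that of Elishco \cite{Eli}, in which a uniformly chosen symbol is replaced by a random word with an arbitrary finitely supported law. Its main result \cite[Th.~IV.11]{Eli} is that the frequency vector converges in probability to the leading eigenvector of a matrix $\bM^{(k)}$. Deletions are excluded, and three further assumptions are made:
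\begin{itemize}
\item all symbols have the same expected replacement length $\tau$, where the proof needs $\tau>1$;
\item the eigenvalue $\tau+k-1$ of $\bM^{(k)}$ is simple;
\item every eigenvalue with a nontrivial Jordan block has real part less than $k$.
\end{itemize}
That paper asks whether the last assumption can be removed, and whether the frequencies converge in general mutation systems. Koram and Elishco \cite{KE} later proved a central limit theorem for the counts, keeping the first assumption and requiring irreducibility and a spectral gap. For $k=1$ the counts form a generalized P\'olya urn. Strong laws are known for irreducible urns \cite{AK,Jan04} and triangular urns \cite{Jan24}, and for the related decomposable Galton--Watson processes \cite{KS}.

All these results keep $k$ fixed. A word of length proportional to $n$, however, carries statistical information on tuples whose length is of order $\log n$. Our main result, Theorem~\ref{th:main}, locates the length at which the limit stops describing the word. It applies to every mutation system, with or without deletions, and holds almost surely on the event that the word grows linearly. This event has probability one in the setting of \cite[Th.~IV.11]{Eli}. The limit is a random mixture of finitely many stationary measures. If the mixture has one component, with entropy rate $h>0$, then the total variation distance $\delta_n(k)$ between the frequency vector and its limit satisfies
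\[
\delta_n(k)\to0\quad\text{for } k\le(1-\epsilon)\frac{\log n}{h},\qquad
\delta_n(k)\to1\quad\text{for } k\ge(1+\epsilon)\frac{\log n}{h}.
\]
If, moreover, a spectral gap condition holds and $h$ is below the capacity, then there is $\sigma>0$ such that
\[
\sup_{k\ge1}\Big|\delta_n(k)-\Phi\Big(\frac{hk-\log n}{\sigma\sqrt k}\Big)\Big|\to0,
\]
where $\Phi$ is the standard normal distribution function. In a mixture, each component of positive entropy contributes its own transition.

The case of fixed $k$ answers the first question of \cite{Eli}, with almost sure convergence. It also answers the second question positively under linear growth. Without a growth assumption the answer is negative (Theorem~\ref{th:sub}).

Several ideas come from other settings. The length $(\log n)/h$ appears in the theorem of Marton and Shields \cite{MS} on sample paths of stationary weak Bernoulli processes. That theorem does not apply here, since a mutating word is not an initial segment of a stationary process. For primitive random substitutions, in which all symbols are replaced simultaneously, frequency measures were constructed by Gohlke and Spindeler \cite{GS}. Their entropy was expressed through inflation words by Gohlke, Mitchell, Rust and Samuel \cite{GMRS}. Lemmas~\ref{lem:mu} and~\ref{lem:window} and the formula for $h$ are counterparts of those results. We also use the continuous-time embedding of Athreya and Karlin \cite{AK}, and we treat a log-probability as an additive functional of a random tree, as Fill did for search trees \cite{Fill}. The main new step is a central limit theorem for the information content of the limit measures, proved without any mixing assumption.

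Section~\ref{sec:pre} fixes notation and collects known tools. Section~\ref{sec:limit} constructs the limit measures and studies their information content. Section~\ref{sec:general} proves the main theorem and gives the examples with sublinear growth. Section~\ref{sec:conc} lists the remaining questions, and the appendix contains the proof of one technical lemma.

\section{Preliminaries}\label{sec:pre}

We mostly use the notation of \cite{Eli}. The alphabet $\cA$ has $d$ symbols, $\cA^\star$ is the set of finite words including the empty word, and $[n]=\{0,\dots,n-1\}$. Logarithms are natural, $H$ denotes Shannon entropy, and $\one$ is the all-ones row vector. We write $\|\cdot\|_p$ for norms of vectors and $\|\cdot\|_{L^p}$ for norms of random variables. Inequalities between vectors are coordinatewise. The constant $C$ may change from line to line.

For a nonempty word $x$, the vector $\ct^{(k)}_x\in\mathbb R^{\cA^k}$ counts the $k$-tuples read cyclically from the $|x|$ positions of $x$, and $\fr^{(k)}_x=\ct^{(k)}_x/|x|$. The vector $\oc^{(k)}_x\le\ct_x^{(k)}$ counts only the occurrences that do not wrap around, and is zero for the empty word. Thus
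\begin{equation}\label{eq:oc}
\oc^{(k)}_{xy}\ge\oc^{(k)}_x+\oc^{(k)}_y,\qquad |x|-k\le\|\oc^{(k)}_x\|_1\le|x|.
\end{equation}

\begin{definition}
A \textbf{mutation law} assigns to each $a\in\cA$ a random word $\vt(a)\in\cA^\star$ with finite support. A \textbf{mutation system} $S$ starts from a nonempty word $S(0)=w$. To obtain $S(n+1)$, a position of $S(n)$ is chosen uniformly, and its symbol $a$ is replaced by an independent copy of $\vt(a)$. The empty word is absorbing. The system is \textbf{deletion-free} if no $\vt(a)$ can be empty. It is an \textbf{average $\tau$-mutation system} if it is deletion-free and $\E|\vt(a)|=\tau$ for all $a$.
\end{definition}

The substitution matrix is given by $\bM_{b,a}=\E[\oc^{(1)}_{\vt(a)}(b)]$, and we put $\bA=\bM-\bI$. A deletion-free law also has a $k$-substitution matrix $\bM^{(k)}$. To find its $(u,v)$ entry, mutate position $i$ of $v$, take the expected number of non-wrapping occurrences of $u$ that begin in what has become of $v_0$, and sum over $i\in[k]$. By \cite[Lem.~III.9 and Rem.~III.10]{Eli}, if $x'$ results from one step applied to a word $x$ with $|x|\ge k$, then
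\begin{equation}\label{eq:drift}
\E\big[\ct^{(k)}_{x'}-\ct^{(k)}_x\big]=(\bM^{(k)}-k\bI)\,\fr^{(k)}_x .
\end{equation}

We say that $a$ \textbf{leads to} $b$ if $(\bM^i)_{b,a}>0$ for some $i\ge0$. A \textbf{class} is a maximal set of symbols that lead to one another. We write $\rho(\cC)$ for the spectral radius of the restriction of $\bM$ to a class $\cC$. The class $\cC$ is \textbf{leading} if $\rho(\cC)>1$ and $\rho(\cC)>\rho(\cC')$ for every other class $\cC'$ to which it leads. Let $\cC_j$, $j\in\cJ$, be the leading classes. Put $\lambda_j=\rho(\cC_j)-1>0$, and let $\cA_j$ be the set of symbols to which $\cC_j$ leads.

\begin{theorem}[Frobenius--Victory, see {\cite[Sec.~3]{Sch}}]\label{th:FV}
For each $j\in\cJ$ there is a unique probability vector $\br_j$ with support $\cA_j$ such that $\bA\br_j=\lambda_j\br_j$. If $\bv$ is a probability vector with $\bA\bv=\Lambda\bv$ and $\Lambda>0$, then $\bv$ is, in a unique way, a convex combination of the vectors $\br_j$ with $\lambda_j=\Lambda$.
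\end{theorem}

Let $\bA_j$ be the restriction of $\bA$ to $\cA_j$. By the Perron--Frobenius theorem, $\lambda_j$ is a simple eigenvalue of $\bA_j$ and all other eigenvalues have smaller real part. Hence
\begin{equation}\label{eq:PF}
e^{t(\bA_j-\lambda_j\bI)}\to\br_j\bl_j\qquad(t\to\infty),
\end{equation}
where the left eigenvector $\bl_j$ is positive on $\cC_j$ and $\bl_j\br_j=1$. We measure the spectral gap by
\[
\gamma_j=\max\big(\{0\}\cup\{\Re(z)/\lambda_j: z\ne\lambda_j\text{ is an eigenvalue of }\bA_j\}\big)<1 .
\]

Next we pass to continuous time. Let every symbol mutate independently at rate $1$. Write $X(t)$ for the word at time $t$ and $n(t)$ for the number of mutations up to time $t$, including those that change nothing. Then $X(t)=S(n(t))$. The symbol counts form a Markov branching process with bounded offspring, so there is no explosion and
\begin{equation}\label{eq:mom}
\E\,\oc^{(1)}_{X(t)}=e^{t\bA}\oc^{(1)}_w,\qquad \E|X(t)|^p\le|w|^pe^{C_pt}\quad(p\ge1);
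\end{equation}
see \cite[Ch.~III and V]{AN}.

When the starting word is a single symbol $a$, we write $X^a(t)$, and we put $p^a_t(x)=\Pr(X^a(t)=x)$. For every $t>0$, the support of $p_t^a$ is the set $\cL(a)$ of words obtainable from $a$ by finitely many mutations. A copy of $X^a(s)$, together with its history, is called a \textbf{block} with \textbf{root} $a$ and \textbf{age} $s$. Given the history up to time $t$, the word $X(t+s)$ is a concatenation of independent blocks of age $s$ whose roots are the symbols of $X(t)$. We call this the branching property.

If $B$ is a block of integer age $s$, each symbol present in its history at a time $i\in\{0,\dots,s\}$ is the root of a \textbf{sub-block} of age $s-i$. The sub-blocks with $i=1$ are the \textbf{children} of $B$.

We need three standard tools. The first is Barron's lemma \cite{Bar}, which is Markov's inequality for $q(\xi)/p(\xi)$.

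\begin{lemma}\label{lem:kraft}
Let $\xi$ have probability mass function $p$, and let $q\ge0$ satisfy $\sum_xq(x)\le1$. Then $-\log p(\xi)\le-\log q(\xi)+V$ for a random variable $V\ge0$ with $\Pr(V>y)\le e^{-y}$ for all $y\geq 0$.
\end{lemma}

The second follows from the Marcinkiewicz--Zygmund and Minkowski inequalities. If $\zeta_1,\dots,\zeta_R$ are independent and centered, and $p\ge2$, then
\begin{equation}\label{eq:MZ}
\Big\|\sum_i\zeta_i\Big\|_{L^p}\le C_p\sqrt R\,\max_i\|\zeta_i\|_{L^p}.
\end{equation}
The third is the martingale central limit theorem.

\begin{theorem}[{\cite[Cor.~3.1 and the remarks after it]{HH}}]\label{th:MCLT}
For each $k$, let $(\zeta_{k,i},\cF_{k,i})_{1\le i\le k}$ be martingale differences. Suppose that $\sum_i\E[\zeta_{k,i}^2\mid\cF_{k,i-1}]$ tends in probability to a constant $\sigma^2\ge0$, and that $\sum_i\E\zeta_{k,i}^4\to0$. Then $\sum_i\zeta_{k,i}$ tends in distribution to $\mathcal N(0,\sigma^2)$.
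\end{theorem}

\section{Limit measures}\label{sec:limit}

In this section we attach a stationary measure to each leading class. We fix $j\in\cJ$ and omit it from the notation, writing $\lambda,\br,\bl,\gamma$. Since $\cA_j$ is closed under mutations, all roots are taken in $\cA_j$, and $\bA$ stands for $\bA_j$. We write $\E_\br$ for expectation over a block whose root has distribution $\br$.

\subsection{Construction}

Define
\[
\nu^{(k)}_t=e^{-\lambda t}\sum_a\br(a)\,\E\,\oc^{(k)}_{X^a(t)} .
\]

\begin{lemma}\label{lem:mu}
There is a shift-invariant probability measure $\mu$ on $\cA_j^{\mathbb Z}$ whose $k$-dimensional marginals satisfy $\mu^{(1)}=\br$ and
\begin{equation}\label{eq:nu}
\nu_t^{(k)}\le\mu^{(k)},\qquad\|\mu^{(k)}-\nu_t^{(k)}\|_1\le ke^{-\lambda t}\qquad(t\ge0).
\end{equation}
If the law is deletion-free, then $\bM^{(k)}\mu^{(k)}=(k+\lambda)\mu^{(k)}$.
\end{lemma}

\begin{IEEEproof}
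Split $X^a(u+t)$ into blocks of age $t$. By \eqref{eq:oc}, \eqref{eq:mom} and $e^{u\bA}\br=e^{\lambda u}\br$, we have $\nu^{(k)}_{u+t}\ge\nu_t^{(k)}$. The mass of $\nu^{(k)}_t$ lies in $[1-ke^{-\lambda t},1]$. So $\nu_t^{(k)}$ increases to a probability vector $\mu^{(k)}$ that satisfies \eqref{eq:nu}. Also $\nu_t^{(1)}=\br$ for all $t$.

For $v\in\cA^k$, both $\sum_b\oc^{(k+1)}_x(vb)$ and $\sum_b\oc^{(k+1)}_x(bv)$ differ from $\oc^{(k)}_x(v)$ by at most one. Hence the vectors $\mu^{(k)}$ are the marginals of a shift-invariant measure.

For the last assertion, start $X$ from the word $a^k$. By \eqref{eq:drift}, $\E\,\ct^{(k)}_{X(t)}=e^{t(\bM^{(k)}-k\bI)}\ct^{(k)}_{a^k}$. The word $X(t)$ consists of $k$ blocks, and $\ct^{(k)}_{X(t)}$ is within $\ell^1$-distance $k^2$ of the sum of their vectors $\oc^{(k)}$. Therefore
\[
e^{t(\bM^{(k)}-(k+\lambda)\bI)}\,\frac1k\sum_a\br(a)\,\ct^{(k)}_{a^k}\to\mu^{(k)} .
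\]
The limit of a trajectory of a linear flow is a fixed point, which gives the eigenvector equation.
\end{IEEEproof}

We now represent $\mu$ by blocks of a given age $s$. Put $L=e^{\lambda s}$. Let $(Y_i)_{i\in\mathbb Z}$ have law $\mu$. Given this sequence, let $B_i$ be independent blocks of age $s$ with roots $Y_i$. The sequence $(B_i)$ is stationary, and $\E|B_0|=L$. Each block is nonempty with conditional probability at least $e^{-s}$, so infinitely many blocks on each side are nonempty.

We bias this law by $|B_0|$ and choose a uniform position $J$ in $B_0$. That is, we define a probability measure by
\[
\hE[F]=\frac1L\,\E\Big[\sum_{J\in[|B_0|]}F\Big].
\]
Let $\xi$ be the $k$-tuple that begins at position $J$ of $B_0B_1\cdots$, and let $B_N$ be the block that contains its last symbol. Let $\cF_i$ be generated by all the roots, by $J$, and by $B_0,\dots,B_i$. For $i\ge1$, the event
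\[
\{N\ge i\}=\{|B_0\cdots B_{i-1}|-J\le k-1\}
\]
belongs to $\cF_{i-1}$. Under $\hE$ and given $\cF_{i-1}$, the block $B_i$ is still an ordinary block with root $Y_i$.

\begin{lemma}\label{lem:window}
Under $\hE$, the word $\xi$ has law $\mu^{(k)}$. For every non-negative function $f$ of a block,
\begin{equation}\label{eq:palm}
\hE\sum_{i=1}^Nf(B_i)=\frac{k-1}{L}\,\E_\br f(B).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Fix $v\in\cA^k$. For $y\in\cA_j^R$, let $\phi(y)$ be the expected number of occurrences of $v$ in $B_0\cdots B_{R-1}$ that begin in $B_0$, when the blocks are independent with roots $y$. The branching property gives $\nu^{(k)}_{t+s}(v)\ge L^{-1}\sum_y\nu_t^{(R)}(y)\phi(y)$. Letting $t\to\infty$ and then $R\to\infty$, we obtain $\mu^{(k)}(v)\ge\widehat{\Pr}(\xi=v)$. Both sides sum to one over $v$, so they are equal.

The $i$th term on the left of \eqref{eq:palm} is $L^{-1}\E[f(B_i)G_i]$, where $G_i$ counts the positions of $B_0$ among the last $k-1$ positions of $\cdots B_{i-2}B_{i-1}$. By stationarity this equals $L^{-1}\E[f(B_0)G_i']$, where $G'_i$ counts the positions of $B_{-i}$ among the last $k-1$ positions of $\cdots B_{-2}B_{-1}$. Finally, $\sum_{i\ge1}G_i'=k-1$.
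\end{IEEEproof}

\subsection{Information content of $k$-tuples}

For $\xi$ with law $\mu^{(k)}$, let $I_k=-\log\mu^{(k)}(\xi)$. The distribution of $I_k$ will determine both the location and the shape of the threshold. All ages in this subsection are integers.

\begin{definition}\label{def:par}
The \textbf{entropy} and the \textbf{capacity} of the leading class are
\[
h=\lim_{s\to\infty}e^{-\lambda s}\sum_a\br(a)H(X^a(s)),\qquad
\capa=\limsup_{\ell\to\infty}\frac1\ell\log\max_{a\in\cA_j}|\cL(a)\cap\cA^\ell| .
\]
For a block $B$ with root $a$ and age $s$, put $D(B)=-\log p_s^a(B)-h|B|$. Let $\bmm_s(a)$ and $\bv_s(a)$ be the mean and the variance of $D(B)$, regarded as row vectors. Finally, put
\[
\eta=\inf\{\beta>0:\|\bmm_s\|_\infty=O(e^{\beta\lambda s})\}.
\]
\end{definition}

Lemma~\ref{lem:block} below shows that the limit $h$ exists and that $\eta\le\gamma<1$. In particular, $\eta<1/2$ whenever $\gamma<1/2$, and this can be checked from the eigenvalues of $\bM$.

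\begin{theorem}\label{th:info}
The entropy rate of $\mu$ is $h$, and the following hold.
\begin{enumerate}
\item For every $\beta>\max(\eta,1/2)$, we have $\E|I_k-hk|=O(k^\beta)$.
\item If $\eta<1/2$, then $\sigma^2=\lim_se^{-\lambda s}\bv_s\br$ exists, and $(I_k-hk)/\sqrt k$ tends in distribution to $\mathcal N(0,\sigma^2)$. If also $h<\capa$, then $\sigma>0$.
\item If $h=0$, then $\capa=0$ and $\mu$ is the uniform measure on one periodic orbit. In particular, $I_k$ is bounded uniformly in $k$.
\end{enumerate}
\end{theorem}

The difficulty is that a word has many possible histories, so $I_k$ is not a sum over blocks. We bound $I_k$ from above by such a sum, using a code. We then show that the two sides have almost the same mean, which turns the one-sided bound into an approximation in $L^1$.

We begin with estimates for one block, which are proved in the appendix. For $\beta>0$ write $\bar\beta=\max(\beta,1/2)$.

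\begin{lemma}\label{lem:block}
\begin{enumerate}
\item The limit $h$ exists, $\bmm_s\br=O(s)$, and $\eta\le\gamma$.
\item Let $p\ge2$ and $\beta>\eta$, with $\beta\ne1/2$. There is $C$ such that every block $B$ of age $s$ satisfies $\||B|\|_{L^p}\le Ce^{\lambda s}$ and $\|D(B)\|_{L^p}\le Ce^{\bar\beta\lambda s}$.
\item If $\eta<1/2$, then $e^{-\lambda s}\bv_s\to\sigma^2\bl$ for some $\sigma\ge0$.
\item If $\eta<1/2$ and $h<\capa$, then $\sigma>0$.
\end{enumerate}
\end{lemma}

Part 2 and \eqref{eq:palm} control the two blocks at the ends of $\xi$:
\begin{equation}\label{eq:ends}
\hE|B_0|\le CL,\qquad
\hE\big[|B_N|;N\ge1\big]\le\Big(\hE\sum_{i=1}^N|B_i|^2\Big)^{1/2}\le C\sqrt{kL}.
\end{equation}
Let $h(\mu)=\lim_k\E I_k/k=\inf_k\E I_k/k$ denote the entropy rate of $\mu$.

\begin{lemma}\label{lem:lower}
For every $s\geq 1$,
\begin{equation}\label{eq:lower}
h(\mu)\ge e^{-\lambda s}\sum_a\br(a)\,H\big(X^a(s)\,\big|\,|X^a(s)|\big).
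\end{equation}
Consequently, $\E I_k\ge hk$ for all $k$.
\end{lemma}

\begin{IEEEproof}
For a block $B$ with root $a$, let $f(B)$ be the entropy of $p_s^a$ conditioned on the length being $|B|$. Then $f(B)\le|B|\log d$. Condition on $J$, on all the roots and on all the block lengths. Then $N$ is fixed, and the words $B_1,\dots,B_{N-1}$ are independent and can be read from $\xi$. By \eqref{eq:palm} and \eqref{eq:ends},
\[
H(\xi)\ge\hE\sum_{i=1}^{N-1}f(B_i)\ge\frac{k-1}L\,\E_\br f(B)-C\sqrt{kL}.
\]
Dividing by $k$ and letting $k\to\infty$ gives \eqref{eq:lower}.

Since $\sum_{\ell\ge0}(\ell+2)^{-2}<1$, we have $H(|X^a(s)|)\le2\,\E\log(|X^a(s)|+2)$, which is $O(s)$ by \eqref{eq:mom}. So the right side of \eqref{eq:lower} tends to $h$, and $\E I_k\ge kh(\mu)\ge hk$.
\end{IEEEproof}

\begin{claim}\label{cl:approx}
Let $\eta<\beta<1$ with $\beta\ne1/2$, and let $\epsilon>0$. Put
\[
\Sigma=\sum_{i=1}^N\big(D(B_i)-\bmm_s(Y_i)\big).
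\]
There is $C$ such that, for all $s\ge1$ and $k\ge L=e^{\lambda s}$,
\[
\hE\,\Sigma^2\le CkL^{2\bar\beta-1},\qquad
\hE|I_k-hk-\Sigma|\le Ck^\epsilon\big(kL^{\beta-1}+L^{\bar\beta}\big).
\]
\end{claim}

\begin{IEEEproof}
Since $\{N\ge i\}\in\cF_{i-1}$, the terms of $\Sigma$ are martingale differences. So \eqref{eq:palm} and Lemma~\ref{lem:block} give the first bound, and $\hE\,\Sigma=0$.

Consider all sub-blocks of $B_0,\dots,B_N$. Let $D^*$ be the largest value of $|D|$ among them, and let $K^*\ge1$ be their largest number of children. For $p\ge2$, let $f_p(B)$ be the sum of $|D|^p$ over the sub-blocks of $B$. Under $\E_\br$, the expected number of sub-blocks is $\sum_{i\le s}e^{\lambda i}\le CL$. Hence $\E_\br f_p(B)\le CL^{1+p\bar\beta}$.

By \eqref{eq:palm}, the blocks $B_1,\dots,B_N$ contribute at most $CkL^{p\bar\beta}$ to $\hE(D^*)^p$. The law of $B_0$ has density $|B_0|/L$ with respect to $\E_\br$, and this density is bounded in $L^2$. By the Cauchy--Schwarz inequality, $B_0$ contributes at most $C(\E_\br f_{2p}(B))^{1/2}\le CkL^{p\bar\beta}$. The same argument applies to numbers of children, whose moments are bounded by \eqref{eq:mom}. Thus, under $\hE$,
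\begin{equation}\label{eq:max}
\|D^*\|_{L^p}\le Ck^{1/p}L^{\bar\beta},\qquad\|K^*\|_{L^p}\le Ck^{1/p}.
\end{equation}

We next cut $\xi$ into sub-blocks. Take a nonempty interval of positions in $B_0$ or $B_N$. Partition it into the nonempty sub-blocks that lie inside it and have no parent lying inside it. This is possible because sub-blocks of age zero are single symbols. If a piece has a parent, then the parent contains the first or the last position of the interval. For each age there are at most two such parents, so there are at most $2sK^*$ pieces. Therefore $\xi$ is a concatenation of $B_1,\dots,B_{N-1}$ and at most $4sK^*$ further sub-blocks.

Put $c_s=\log(2d(s+1))$, and define a function on words by
\[
q(x)=\sum_{R\ge1}\ \sum_{x_1\cdots x_R=x}\ \prod_{i=1}^R\Big(e^{-c_s}\sum_{a\in\cA_j}\sum_{u=0}^sp_u^a(x_i)\Big).
\]
Then $\sum_xq(x)\le\sum_{R\ge1}2^{-R}=1$. Keeping only the term of $q(\xi)$ that corresponds to our cutting, we get
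\[
-\log q(\xi)\le hk+\sum_{i=1}^ND(B_i)+Nc_s+5sK^*(D^*+c_s).
\]
Here one extra $D^*$ pays for including $D(B_N)$ in the sum. By Lemma~\ref{lem:kraft},
\[
I_k-hk-\Sigma\le\mathcal E:=N(\|\bmm_s\|_\infty+c_s)+5sK^*(D^*+c_s)+V,
\]
where $V\ge0$ and $\hE V\le1$. We have $\hE N\le k/L$, $\|\bmm_s\|_\infty\le CL^\beta$, and $s,c_s=O(\log k)$. Taking $p$ large in \eqref{eq:max} gives $\hE\,\mathcal E\le Ck^\epsilon(kL^{\beta-1}+L^{\bar\beta})$.

By Lemma~\ref{lem:lower}, the variable $I_k-hk-\Sigma$ has non-negative mean. Its expected absolute value is therefore at most twice the mean of its positive part, and so at most $2\hE\,\mathcal E$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:info}]
1) Apply Claim~\ref{cl:approx} with $\max(\eta,1/2)<\beta<1$ and $s=\lfloor\lambda^{-1}\log k\rfloor$. It gives $\E|I_k-hk|=O(k^{\beta+\epsilon})$. Since $\beta$ and $\epsilon$ are arbitrary, part 1 follows. In particular, $h(\mu)=h$.

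2) Choose $\beta\in(\eta,1/2)$, and then $\alpha<1$ with $\alpha(1-\beta)>1/2$. Put $s=\lfloor\alpha\lambda^{-1}\log k\rfloor$, so that $L$ has order $k^\alpha$. Claim~\ref{cl:approx} with small $\epsilon$ gives $\hE|I_k-hk-\Sigma|=o(\sqrt k)$. It remains to apply Theorem~\ref{th:MCLT} to $\Sigma/\sqrt k$. Terms with $i>k$ can be ignored, because $\widehat{\Pr}(N>k)\le1/L\to0$. By \eqref{eq:palm}, the sum of the fourth moments is at most $Ck^{-2}(k/L)L^2\to0$.

By Lemma~\ref{lem:block} and \eqref{eq:PF}, we have $\bv_s(a)=\sigma^2\E|X^a(s)|+o(L)$ for every $a$. As $\hE N\le k/L$, the sum of the conditional variances is
\[
\frac1k\sum_{i=1}^N\bv_s(Y_i)=\frac{\sigma^2}k\sum_{i=1}^N\E\big[|B_i|\,\big|\,Y_i\big]+o_P(1).
\]
Replacing each conditional mean by $|B_i|$ changes the last sum by a martingale whose second moment is at most $CkL=o(k^2)$. Moreover, $\sum_{i=1}^N|B_i|$ differs from $k$ by at most $|B_0|+|B_N|$, which is $o_P(k)$ by \eqref{eq:ends}. So the conditional variances sum to $\sigma^2+o_P(1)$, as required. The formula for $\sigma^2$ and its positivity follow from parts 3 and 4 of Lemma~\ref{lem:block}.

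3) If $h=0$, then \eqref{eq:lower} shows that each $\cL(a)$, $a\in\cA_j$, contains at most one word of each length. Hence $\capa=0$.

Fix $a\in\cC_j$. By \eqref{eq:PF}, the expected number of symbols $a$ in $X^a(t)$ is unbounded, so $\cL(a)$ contains a word $xayaz$. For any $v\in\cL(a)$, the words $xvyaz$ and $xayvz$ lie in $\cL(a)$ and have equal length. Thus $vya=ayv$, so $vy$ commutes with $ay$. It follows that $v$ is a prefix of $ayayay\cdots$.

Since $a$ leads to every $b\in\cA_j$, every word of $\cL(b)$ occurs in this periodic word. So the shift-invariant measure $\mu$ is supported on one periodic orbit, and it is uniform there.
\end{IEEEproof}

\section{General mutation systems}\label{sec:general}

We return to an arbitrary mutation system and restore the index $j$ in $\mu_j$, $\nu_{j,t}$, $I_{j,k}$, $h_j$, $\capa_j$, $\eta_j$ and $\sigma_j$. These objects depend only on the mutation law. The event of \textbf{linear growth} is
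\[
\cG=\Big\{\liminf_{n\to\infty}|S(n)|/n>0\Big\}.
\]

\subsection{Almost sure convergence and the threshold}

\begin{theorem}\label{th:main}
Let $S$ be any mutation system. Almost surely on $\cG$, the ratio $|S(n)|/n$ has a limit $\Lambda$, and there is a random probability vector $(W_j)_{j\in\cJ}$, supported on $\{j:\lambda_j=\Lambda\}$, with the following properties. Put
\[
\mu_S=\sum_jW_j\mu_j,\qquad
\delta_n(k)=\frac12\big\|\fr^{(k)}_{S(n)}-\mu_S^{(k)}\big\|_1,\qquad
\cJ_+=\{j:W_j>0\}.
\]
\begin{enumerate}
\item If $k_n/\log n\to c\in[0,\infty)$ and $ch_j\ne1$ for all $j\in\cJ_+$, then
\[
\delta_n(k_n)\to\sum_{j:\,ch_j>1}W_j .
\]
In particular, $\fr^{(k)}_{S(n)}\to\mu_S^{(k)}$ for every fixed $k$.
\item Let $\beta<1$ exceed $1/2$ and every $\eta_j$ with $j\in\cJ_+$. Then
\[
\delta_n(k)=\sum_{j:\,h_jk>\log n}W_j+o(1),
\]
uniformly over all $k\le(\log n)^2$ such that $|h_jk-\log n|\ge(\log n)^\beta$ for every $j\in\cJ_+$.
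\item If $\eta_j<1/2$ and $h_j<\capa_j$ for all $j\in\cJ_+$, then $h_j,\sigma_j>0$ for these $j$, and
\[
\sup_{k\ge1}\bigg|\delta_n(k)-\sum_{j\in\cJ_+}W_j\,\Phi\Big(\frac{h_jk-\log n}{\sigma_j\sqrt k}\Big)\bigg|\to0 .
\]
\end{enumerate}
\end{theorem}

Since $\eta_j\le\gamma_j<1$, an exponent $\beta$ as in part 2 always exists. Also, $\delta_n(k)$ is non-decreasing in $k$, because passing to a marginal cannot increase total variation. So if $h_j>0$ for all $j\in\cJ_+$, part 2 holds without the restriction $k\le(\log n)^2$.

The next corollary identifies $\cG$ in a wide class of systems and compares the theorem with \cite[Th.~IV.11]{Eli}.

\begin{corollary}\label{cor:main}
\begin{enumerate}
\item Suppose that every symbol leads to a class $\cC$ with $\rho(\cC)>1$. Then $\cG$ coincides almost surely with the event that $S(n)$ is never empty.
\item Let $S$ be an average $\tau$-mutation system with $\tau>1$. Then $\Pr(\cG)=1$. If $\tau+k-1$ is a simple eigenvalue of $\bM^{(k)}$ for some $k$, then there is exactly one leading class, and $\fr^{(k)}_{S(n)}$ converges almost surely to the corresponding probability eigenvector of $\bM^{(k)}$. No condition on the other eigenvalues is needed.
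\end{enumerate}
\end{corollary}

\begin{example}
Over $\{0,1\}$, let the chosen symbol be flipped with probability $\alpha\in(0,1)$ and duplicated otherwise. This system is studied in \cite{Lou,Eli}, where one finds
\[
\mu^{(2)}=\frac1{2(1+3\alpha)}\,(1+\alpha,\;2\alpha,\;2\alpha,\;1+\alpha)^T .
\]
This vector is not uniform, and every nonempty word can be generated from $0$. Hence $h<\log2=\capa$. By symmetry, $\bmm_s(0)=\bmm_s(1)=\bmm_s\br=O(s)$, so $\eta=0$. The Gaussian profile therefore holds almost surely for every $\alpha\in(0,1)$. This includes $\alpha\le1/5$, where $\gamma=(1-3\alpha)/(1-\alpha)\ge1/2$.
\end{example}

\begin{example}
Let $\vt(0)=01$ and $\vt(1)=0$. This is not an average $\tau$-mutation law. The eigenvalues of $\bM$ are $\varphi=(1+\sqrt5)/2$ and $-1/\varphi$, so $\gamma=0$. Every word that begins with $0$ lies in $\cL(0)$, while $\br=(\varphi^{-1},\varphi^{-2})^T$ is not uniform. Again $h<\capa$, and the Gaussian profile holds almost surely.
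\end{example}

\begin{example}
Split the alphabet into the parts $\{0,1\}$ and $\{2,3,4\}$. Replace the chosen symbol by two independent uniform symbols from its own part, and let $w=02$. The two limit measures are i.i.d.\ and uniform, with entropies $\log2$ and $\log3$. The weight $W$ of the second is uniform on $(0,1)$, as in the classical P\'olya urn. For $k\sim c\log n$, the distance $\delta_n(k)$ tends to $0$ if $c<1/\log3$, to $W$ if $1/\log3<c<1/\log2$, and to $1$ if $c>1/\log2$.
\end{example}

The proof of Theorem~\ref{th:main} has two steps. We first find the asymptotics of the symbol counts $\bZ(t)=\oc^{(1)}_{X(t)}$. We then look back a time of order $\log t$, which splits the word into many independent blocks that are long on average compared with $k$. The first step is of a classical type \cite{AK,KS,Jan24}. We give a pathwise proof that treats all reducible matrices at once.

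\begin{claim}\label{cl:symbols}
Let $U(t)=\int_0^t|X(u)|\,du$. Almost surely on $\cG$,
\begin{equation}\label{eq:clock}
n(t)=U(t)+O(U(t)^{2/3}),
\end{equation}
and there are a random $\Lambda>0$, a random integer $q\ge0$, and a random nonzero vector $\mathbf z_0\ge0$ such that
\begin{equation}\label{eq:Z}
t^{-q}e^{-\Lambda t}\bZ(t)\to\mathbf z_0,\qquad\bA\mathbf z_0=\Lambda\mathbf z_0 .
\end{equation}
\end{claim}

\begin{IEEEproof}
Put $\mathbf R(t)=\bZ(t)-\bZ(0)-\int_0^t\bA\bZ(u)\,du$. Let $R$ be a coordinate of $\mathbf R$, or the process $n(t)-U(t)$. Jumps are bounded and occur at rate $|X(t)|$. So $R$ is a square-integrable martingale with $d\langle R\rangle\le C\,dU$. The martingale $\int(1+U)^{-2/3}dR$ is then bounded in $L^2$, and hence almost surely bounded. Integration by parts gives $R=O((1+U)^{2/3})$. Fix an outcome in $\cG$ for which these bounds hold. The word is never empty, so $U(t)\ge t$, and \eqref{eq:clock} follows.

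For large $t$, the ratio $|X(t)|/U(t)=|S(n(t))|/U(t)$ lies between two positive constants. Since $U'=|X|$, we get
\[
\Lambda:=\limsup_{t\to\infty}t^{-1}\log U(t)=\limsup_{t\to\infty}t^{-1}\log|X(t)|\in(0,\infty).
\]
Choose $\kappa\in(2\Lambda/3,\Lambda)$ that is not the real part of an eigenvalue of $\bA$. Then $\mathbf R(t)=O(e^{\kappa t})$.

The function $\mathbf y=\bZ-\mathbf R$ solves $\mathbf y'=\bA\mathbf y+\bA\mathbf R$. Let $\Pi$ be the spectral projection of $\bA$ for the eigenvalues with real part above $\kappa$. Variation of constants gives $(\bI-\Pi)\mathbf y(t)=O(e^{\kappa t})$ and
\[
\Pi\mathbf y(t)=e^{t\bA}\mathbf x-\int_t^\infty e^{(t-u)\bA}\Pi\bA\mathbf R(u)\,du,\qquad
\mathbf x=\Pi\bZ(0)+\int_0^\infty e^{-u\bA}\Pi\bA\mathbf R(u)\,du .
\]
Thus $\bZ(t)=e^{t\bA}\mathbf x+O(e^{\kappa t})$, and $\mathbf x\ne0$ because $\kappa<\Lambda$.

Expand $e^{t\bA}\mathbf x$ by the Jordan decomposition. Keep the terms with the largest exponential rate $\Lambda'>\kappa$, and among them those with the largest power $q$ of $t$. This gives
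\[
\bZ(t)=t^qe^{\Lambda't}\big(\mathbf g(t)+o(1)\big),\qquad
\mathbf g(t)=\sum_\omega e^{\mathrm i\omega t}\mathbf z_\omega,\qquad
\bA\mathbf z_\omega=(\Lambda'+\mathrm i\omega)\mathbf z_\omega,
\]
where the sum is finite and not identically zero. The function $\mathbf g$ is almost periodic, so each of its values is a limit of $\mathbf g(t)$ along a sequence $t\to\infty$. Hence $\Lambda'=\Lambda$ and $\mathbf g\ge0$.

Since $\mathbf z_\omega=\lim_T T^{-1}\int_0^Te^{-\mathrm i\omega t}\mathbf g(t)\,dt$, we have $|\mathbf z_\omega|\le\mathbf z_0$ coordinatewise. In particular, $\mathbf z_0\ne0$. Suppose that $\mathbf z_\omega\ne0$, and choose $a$ in the support of $\mathbf z_0$ that maximizes $c=|\mathbf z_\omega(a)|/\mathbf z_0(a)$. Then $c>0$, and as $\bM\ge0$,
\[
|1+\Lambda+\mathrm i\omega|\,|\mathbf z_\omega(a)|=|(\bM\mathbf z_\omega)(a)|\le c\,(\bM\mathbf z_0)(a)=(1+\Lambda)|\mathbf z_\omega(a)| .
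\]
This forces $\omega=0$. So $\mathbf g\equiv\mathbf z_0$, which proves \eqref{eq:Z}.
\end{IEEEproof}

By Theorem~\ref{th:FV}, we can define the weights by $\mathbf z_0/\|\mathbf z_0\|_1=\sum_jW_j\br_j$, where $W_j=0$ unless $\lambda_j=\Lambda$. In particular, $\cG$ is null if $\cJ$ is empty, so we assume that $\cJ$ is nonempty. Integrating \eqref{eq:Z} and using \eqref{eq:clock} gives
\begin{equation}\label{eq:nt}
|X(t)|\sim\Lambda n(t),\qquad\log n(t)\sim\Lambda t .
\end{equation}
Hence $|S(n)|/n\to\Lambda$. The next claim reduces $\delta_n(k)$ to the distribution of the information content.

\begin{claim}\label{cl:sandwich}
There is a constant $K$ such that, almost surely on $\cG$,
\begin{align}
\delta_n(k)&\ge\sum_jW_j\Pr(I_{j,k}>\log n+\log\log n)-o(1)&&\text{uniformly in }k\ge1,\label{eq:lo}\\
\delta_n(k)&\le\sum_jW_j\Pr(I_{j,k}>\log n-K\log\log n)+o(1)&&\text{uniformly in }k\le(\log n)^2.\label{eq:up}
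\end{align}
The probabilities on the right are deterministic and are taken under $\mu_j^{(k)}$.
\end{claim}

\begin{IEEEproof}
The distance $\delta_n(k)$ is at least the $\mu_S^{(k)}$-mass of the tuples outside the support of $\fr^{(k)}_{S(n)}$. This support has at most $|S(n)|=O(n)$ elements. Those among them with $\mu_j^{(k)}(v)<1/(n\log n)$ have total $\mu^{(k)}_j$-mass $O(1/\log n)$. This proves \eqref{eq:lo}.

For \eqref{eq:up}, put $t_i=i^{1/5}$ and $s_i=4(\log t_i)/\min_j\lambda_j$. Take $i$ so large that $s_i<t_i$. Split $X(t_i)$ into the blocks $B$ of age $s_i$ rooted at the symbols of $X(t_i-s_i)$, and put
\[
\mathbf e_{i,k}=\sum_B\Big(\oc^{(k)}_B-\E\big[\oc^{(k)}_B\,\big|\,X(t_i-s_i)\big]\Big).
\]
The summands are conditionally independent, and $\|\oc_B^{(k)}\|_2\le|B|$. So by \eqref{eq:mom} there is a constant $K_0$, independent of $k$, such that
\[
\E\big[\|\mathbf e_{i,k}\|_2^2\,\big|\,X(t_i-s_i)\big]\le|X(t_i-s_i)|\,t_i^{K_0}.
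\]
We have $\sum_it_i^3\,t_i^{-9}<\infty$. By Markov's inequality and the Borel--Cantelli lemma, almost surely, for all large $i$ and all $k\le t_i^3$,
\begin{equation}\label{eq:e}
\|\mathbf e_{i,k}\|_2^2\le|X(t_i-s_i)|\,t_i^{K_0+9}.
\end{equation}

Fix an outcome in $\cG$ for which \eqref{eq:e} and Claim~\ref{cl:symbols} hold. Given a large $n$, choose $i$ so that the $n$th mutation occurs in $[t_i,t_{i+1})$. Write $t=t_i$ and $s=s_i$. By \eqref{eq:nt}, $\log n\sim\Lambda t$, so $(\log n)^2\le t^3$. All estimates below are uniform in $k\le t^3$.

Since $t_{i+1}-t_i\le t^{-4}$, equations \eqref{eq:clock}--\eqref{eq:nt} give $n-n(t)=O(nt^{-4})$. A mutation destroys at most $k$ non-wrapping occurrences of $k$-tuples. So only $O(n/t)$ of the occurrences in $X(t)$ are lost by step $n$.

Since $s=o(t)$, equation \eqref{eq:Z} gives $e^{\Lambda s}\bZ(t-s)/|S(n)|\to\sum_jW_j\br_j$. There are finitely many coordinates and all are non-negative, so
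\[
\bZ(t-s)\ge(1-o(1))\,|S(n)|\,e^{-\Lambda s}\sum_jW_j\br_j .
\]
The conditional mean of $\sum_B\oc_B^{(k)}$ is therefore at least $(1-o(1))|S(n)|\sum_jW_j\nu^{(k)}_{j,s}$. By \eqref{eq:nu}, $\|\mu_j^{(k)}-\nu_{j,s}^{(k)}\|_1\le1/t$. Combining these facts with \eqref{eq:oc}, we obtain
\[
\fr^{(k)}_{S(n)}\ge\mu_S^{(k)}+\frac{\mathbf e_{i,k}}{|S(n)|}-\mathbf b,\qquad\text{where }\mathbf b\ge0\text{ and }\|\mathbf b\|_1=o(1).
\]

Let $\mathcal T$ be the set of tuples $v$ with $\mu_S^{(k)}(v)\ge(\log n)^{K_0+10}/n$. It has at most $n(\log n)^{-K_0-10}$ elements. By the Cauchy--Schwarz inequality, \eqref{eq:e} and $|X(t-s)|=O(n)$,
\[
\sum_{v\in\mathcal T}|\mathbf e_{i,k}(v)|=O\big(n/\sqrt{\log n}\big).
\]
Consequently,
\[
\delta_n(k)=\sum_v\big(\mu_S^{(k)}(v)-\fr^{(k)}_{S(n)}(v)\big)^+\le\sum_jW_j\,\mu_j^{(k)}(\cA^k\setminus\mathcal T)+o(1).
\]
For $j\in\cJ_+$, $v\notin\mathcal T$ and large $n$, we have $\mu_j^{(k)}(v)\le\mu_S^{(k)}(v)/W_j<(\log n)^{K_0+11}/n$. This proves \eqref{eq:up} with $K=K_0+11$.
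\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
The limit $\Lambda$ and the weights were found above. By Claim~\ref{cl:sandwich}, it remains to estimate $\Pr(I_{j,k}>x_n)$ for $j\in\cJ_+$ and $x_n=\log n+O(\log\log n)$.

We start with part 2. If $h_j=0$, then $I_{j,k}$ is bounded by Theorem~\ref{th:info}, and the probability is zero for large $n$. If $h_j>0$, choose $\beta'$ with $\max(\eta_j,1/2)<\beta'<\beta$, and put $y=|h_jk-\log n|\ge(\log n)^\beta$. Then $k\le(\log n+y)/h_j$. By Theorem~\ref{th:info} and Markov's inequality,
\[
\Pr\big(|I_{j,k}-h_jk|\ge y/2\big)\le C\,\frac{(\log n)^{\beta'}+y^{\beta'}}{y}\to0
\]
uniformly. So $\Pr(I_{j,k}>x_n)$ is $1-o(1)$ if $h_jk>\log n$, and is $o(1)$ otherwise. This proves part 2, and part 1 is a special case.

In part 3, Theorem~\ref{th:info} gives $h_j>0$ and $\sigma_j>0$. We show that
\[
\sup_{k\ge1}\Big|\Pr(I_{j,k}>x_n)-\Phi\Big(\frac{h_jk-\log n}{\sigma_j\sqrt k}\Big)\Big|\to0 .
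\]
For $k\le\sqrt{\log n}$ both terms tend to zero uniformly, the first because $\E I_{j,k}\le k\log d$. For $k>\sqrt{\log n}$ we have $(x_n-\log n)/\sqrt k\to0$ uniformly. The estimate then follows from Theorem~\ref{th:info}, since convergence of distribution functions to a continuous limit is uniform.

Claim~\ref{cl:sandwich} now gives part 3 for $k\le(\log n)^2$. For larger $k$, each Gaussian term tends to $1$ uniformly, and we use \eqref{eq:lo} together with $\delta_n(k)\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:main}]
1) Among the classes to which a symbol $a$ leads, consider those with the largest spectral radius. One of them leads to no other, and it is a leading class. By \eqref{eq:PF} and the branching property, $\E|X^a(t)|\to\infty$.

Choose $T$ with $\one e^{T\bA}\ge2\cdot\one$, and put $\mathbf u=\int_0^T\one e^{t\bA}dt$. Then $\mathbf u\bA\ge\one$. The sequence $\mathbf u\cdot\oc^{(1)}_{S(n)}$ has bounded increments. As long as $S(n)$ is nonempty, their conditional mean is $\mathbf u\bA\,\fr^{(1)}_{S(n)}\ge1$. The strong law for martingales gives $\liminf\mathbf u\cdot\oc^{(1)}_{S(n)}/n\ge1$ almost surely on the event that $S(n)$ is never empty. This implies $\cG$, and the converse inclusion is clear.

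2) Every symbol leads to a class that leads to no other class. The restriction of $\bM$ to such a class has column sums $\tau$, and hence spectral radius $\tau>1$. So $\Pr(\cG)=1$ by part 1.

For every $j$ we have $\lambda_j=\one\bA\br_j=\tau-1$. By Lemma~\ref{lem:mu}, each $\mu_j^{(k)}$ is a probability eigenvector of $\bM^{(k)}$ for $\tau+k-1$. If this eigenvalue is simple, these vectors coincide, and so do their marginals $\br_j$. Thus $|\cJ|=1$, and Theorem~\ref{th:main} gives the convergence.
\end{IEEEproof}

\subsection{Sublinear growth}

We finish by showing that growth of order $n^b$ with $b<1$ is not enough, even for $k=1$. The construction uses critical branching with immigration, which is a known obstacle to strong laws for urns; see the examples in \cite{Jan24}.

\begin{theorem}\label{th:sub}
For every integer $q\ge1$ there is a deletion-free mutation system such that $|S(n)|/n^{(q+1)/(q+2)}$ tends in distribution to a strictly positive random variable, and $\fr^{(1)}_{S(n)}$ does not converge in probability.
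\end{theorem}

\begin{IEEEproof}
Take symbols $c,a,b_1,\dots,b_q$ with
\[
\vt(c)=ca,\qquad
\vt(a)=\begin{cases}aa&\text{w.p. }1/2\\ b_1&\text{w.p. }1/2,\end{cases}\qquad
\vt(b_i)=b_ib_{i+1}\ \ (i<q),\qquad\vt(b_q)=b_q .
\]
Add a disjoint copy $\bar c,\bar a,\bar b_1,\dots,\bar b_q$ with the same rules, and let $w=c\bar c$. In continuous time the two halves are independent.

The number $Z_a(t)$ of symbols $a$ increases by one at rate $1+Z_a/2$ and decreases by one at rate $Z_a/2$. So $Z_a(t)-t$ is a martingale with unit jumps and predictable variation $\int_0^t(1+Z_a)$. By the diffusion approximation theorem \cite[Ch.~7, Th.~4.1]{EK}, the process $Z_a(T\,\cdot)/T$ converges in law, locally uniformly as $T\to\infty$, to the solution of
\[
dQ=dt+\sqrt Q\,d\mathsf B,\qquad Q(0)=0,
\]
where $\mathsf B$ is a Brownian motion. The process $4Q$ is a squared Bessel process of dimension four, so $Q(t)>0$ for all $t>0$.

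The counts $Z_{b_1}$ and $Z_{b_{i+1}}$ are counting processes with compensators $\frac12\int Z_a$ and $\int Z_{b_i}$. Hence $\E Z_{b_i}(t)=O(t^{i+1})$, and by Doob's inequality the martingale part of $Z_{b_i}(T\,\cdot)$ is negligible on the scale $T^{i+1}$. The same argument applies to $n(T\,\cdot)$ on the scale $T^{q+2}$. Let $F$ be the $q$-fold integral of $Q/2$, and let $\bar Q,\bar F$ be the independent copies for the other half. Then, jointly and locally uniformly in law,
\[
\frac{Z_{b_q}(T\,\cdot)}{T^{q+1}}\to F,\qquad
\frac{|X(T\,\cdot)|}{T^{q+1}}\to F+\bar F,\qquad
\frac{n(T\,\cdot)}{T^{q+2}}\to G:=\int_0^{\cdot}(F+\bar F).
\]

The function $G$ is a continuous increasing bijection of $[0,\infty)$. Taking $T=n^{1/(q+2)}$ and inverting the clock shows that $|S(n)|/T^{q+1}$ tends in law to $(F+\bar F)(G^{-1}(1))>0$. It also shows that the finite-dimensional distributions of $x\mapsto\fr^{(1)}_{S(\lfloor nx\rfloor)}(b_q)$, $x>0$, tend to those of the continuous process
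\[
x\mapsto\frac{F}{F+\bar F}\big(G^{-1}(x)\big).
\]

If the frequency converged in probability, this process would almost surely be constant. Then $F$ would be a constant multiple of $\bar F$, and differentiating $q$ times would give $Q(2)/Q(1)=\bar Q(2)/\bar Q(1)$ almost surely. The two sides are independent, so both would be deterministic. This is impossible, since $Q(2)$ has positive conditional variance given $Q(1)$.
\end{IEEEproof}

Deterministic replacements are not essential in this example. One may attach to each symbol a bit that is drawn uniformly whenever the symbol is written. No $\vt(a)$ is then deterministic, and the conclusion is unchanged.

\section{Conclusion}\label{sec:conc}

On the event of linear growth, the $k$-tuple frequencies of every mutation system converge almost surely. A component of the limit with entropy $h_j>0$ describes the word up to tuples of length $(\log n)/h_j$, and no further. The transitions are Gaussian when every component has $\eta_j<1/2$ and $h_j<\capa_j$. Without linear growth, even the symbol frequencies may fail to converge.

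Some questions remain. For $\eta_j\ge1/2$ we have only the upper bound $(\log n)^{\eta_j+o(1)}$ on the width of the transition, and we do not know its profile. When $\eta_j<1/2$ and $h_j=\capa_j$, the variance $\sigma_j^2$ may vanish, and a finer scale is then needed. For components of zero entropy we have not considered $k>(\log n)^2$. Finally, the proofs use the independence of the descendants of different symbols. This fails for the duplications of longer substrings studied in \cite{Lou}, and it would be interesting to know whether the same threshold holds there.

\appendix

\begin{IEEEproof}[Proof of Lemma \ref{lem:block}]
For a function $F$ of blocks and a block $B$ of age $s\ge1$, put
\[
\Delta F(B)=F(B)-\sum_{B'\text{ a child of }B}F(B').
\]
Write $\iota(B)=-\log p_s^a(B)$, where $a$ is the root of $B$. We first show that, for every $p\ge1$,
\begin{equation}\label{eq:toll}
\|\Delta\iota(B)\|_{L^p}\le Cs .
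\end{equation}

Let $x$ be the word of $B$, let $y$ be the word at time $1$, and let $x_v$, $v\in[|y|]$, be the words of the children. Let $\pi$ consist of $y$ and the lengths $|x_v|$. The pair $(x,\pi)$ determines $y$ and all the $x_v$, and conversely. Hence $p_s^a(x)\Pr(\pi\mid x)=p_1^a(y)\prod_vp_{s-1}^{y_v}(x_v)$, and
\[
|\Delta\iota(B)|\le-\log p_1^a(y)-\log\Pr(\pi\mid x).
\]
Apply Lemma~\ref{lem:kraft} to the first term with $q(y)=\frac12(2d)^{-|y|}$. Apply it to the second term, conditionally on $x$, with $q(\pi)=q(y)\prod_v(|x_v|+2)^{-2}$. This gives
\[
\|\Delta\iota(B)\|_{L^p}\le C\,\|(1+|y|)\log(2+|x|)\|_{L^p}+C .
\]
By \eqref{eq:mom}, all moments of $|y|$ are finite. By \eqref{eq:mom} and Markov's inequality, $\Pr(\log(2+|x|)>Cs+z)\le e^{-z}$ for $z\ge0$. The Cauchy--Schwarz inequality now gives \eqref{eq:toll}.

\emph{Part 1.} Let $\mathbf H_s$ be the row vector with entries $H(X^a(s))$. Taking expectations and using \eqref{eq:toll}, we get $\mathbf H_s=\mathbf H_{s-1}e^{\bA}+O(s)$. So the increments of $e^{-\lambda s}\mathbf H_s\br$ are $O(se^{-\lambda s})$. Hence the limit $h\ge0$ exists, and $\bmm_s\br=\mathbf H_s\br-he^{\lambda s}=O(s)$.

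The vector $\bmm_s=\mathbf H_s-h\one e^{s\bA}$ satisfies the same recursion as $\mathbf H_s$. For $\beta>\gamma$ we have $e^{t\bA}(\bI-\br\bl)=O(e^{\beta\lambda t})$. Iterating the recursion, and using $\beta>0$, gives
\[
\bmm_s(\bI-\br\bl)=O\Big(e^{\beta\lambda s}+\sum_{i=1}^s i\,e^{\beta\lambda(s-i)}\Big)=O(e^{\beta\lambda s}).
\]
Together with $\bmm_s\br=O(s)$, this shows that $\eta\le\gamma$.

\emph{Part 2.} Let $F$ have mean zero for every root and age. In particular, $F$ vanishes at age zero, and $\Delta F$ has mean zero. Suppose that $\|\Delta F\|_{L^p}\le b_s$ for all blocks of age $s$. By telescoping, $F(B)$ is the sum of $\Delta F$ over the sub-blocks of positive age. The sub-blocks rooted at time $i$ are independent given $X^a(i)$. So \eqref{eq:MZ} yields
\begin{equation}\label{eq:add}
\|F(B)\|_{L^p}\le C\sum_{i=0}^{s-1}\big\||X^a(i)|\big\|_{L^{p/2}}^{1/2}\;b_{s-i}.
\end{equation}

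First take $F(B)=|B|-\E|X^a(s)|$. By \eqref{eq:PF}, $\E|X^a(s)|\le Ce^{\lambda s}$. Length is additive over children, so \eqref{eq:mom} allows $b_s=Ce^{\lambda s}$. Induction over $p=2,4,8,\dots$ in \eqref{eq:add} gives $\||B|\|_{L^p}\le Ce^{\lambda s}$.

Next take $F(B)=D(B)-\bmm_s(a)$. We have $\Delta D=\Delta\iota$ and $\bmm_s=O(e^{\beta\lambda s})$. So \eqref{eq:toll} allows $b_s=Ce^{\beta\lambda s}$. As $\beta\ne1/2$, the right side of \eqref{eq:add} is at most $C\sum_{i<s}e^{\lambda i/2}e^{\beta\lambda(s-i)}\le Ce^{\bar\beta\lambda s}$. Adding back the mean proves the bound on $D$.

\emph{Part 3.} Keep the last choice of $F$, and take $\eta<\beta<1/2$. The sum of $F$ over the children of $B$ has second moment $(\bv_{s-1}e^{\bA})(a)=O(e^{\lambda s})$. It differs from $F(B)$ by $\Delta F(B)$, whose $L^2$ norm is $O(e^{\beta\lambda s})$. Therefore
\[
e^{-\lambda s}\bv_s=e^{-\lambda(s-1)}\bv_{s-1}e^{\bA-\lambda\bI}+\boldsymbol\epsilon_s,\qquad
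\boldsymbol\epsilon_s=O\big(e^{-(1/2-\beta)\lambda s}\big).
\]
Since $\bv_0=0$, we get $e^{-\lambda s}\bv_s=\sum_{i=1}^s\boldsymbol\epsilon_ie^{(s-i)(\bA-\lambda\bI)}$. By \eqref{eq:PF} and dominated convergence, this tends to $\sigma^2\bl$ with $\sigma^2=\sum_i\boldsymbol\epsilon_i\br$. This number is non-negative, being the limit of $e^{-\lambda s}\bv_s\br$.

\emph{Part 4.} We bound the variance from below by the H\'ajek projection onto the last unit of time. Since $h<\capa$, we can fix $a\in\cA_j$ and $\ell\ge2$ such that $\mathcal X=\cL(a)\cap\cA^\ell$ satisfies
\begin{equation}\label{eq:X}
\log|\mathcal X|\ge h\ell+2+\lambda-\log\br(a).
\end{equation}
Put $c=p_1^a(a)\min_{x\in\mathcal X}p_1^a(x)>0$. None of these choices depends on $s$.

Let $B$ have age $s\ge1$ and a root $b$ drawn from $\br$. Let $y$ now be its word at time $s-1$, and let $x_v$, $v\in[|y|]$, be the words of its sub-blocks of age one. Put $f_v(x)=\E[D(B)\mid b,y,x_v=x]$. Given $(b,y)$, the $x_v$ are independent. So Bessel's inequality gives
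\begin{equation}\label{eq:hajek}
\var(D(B)\mid b,y)\ge\sum_v\var(f_v(x_v)\mid b,y)\ge\frac c{|\mathcal X|}\sum_{v:\,y_v=a}\ \sum_{x\in\mathcal X}\big(f_v(x)-f_v(a)\big)^2 .
\end{equation}

The expected number of positions $v$ with $y_v=a$ is $N_a=\br(a)e^{\lambda(s-1)}$. For such a position, consider the triple $(b,u,u')$, where $u$ and $u'$ are the parts of $B$ to the left and to the right of $x_v$. Let $P(b,u,u')$ be the expected number of these positions that yield a given triple, divided by $N_a$. Then $P$ is a probability distribution. Given $(b,y)$, the pair $(u,u')$ is independent of $x_v$. Taking expectations in \eqref{eq:hajek} and using Jensen's inequality, we get $\bv_s\br\ge cN_ag^2$, where
\[
g=-\frac1{|\mathcal X|}\sum_{x\in\mathcal X}\E_P\log\frac{p_s^b(uxu')}{p_s^b(uau')}-h(\ell-1).
\]

In any one block, at most one position $v$ has both left part $u$ and $x_v=a$. Hence
\[
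N_a\,P(b,u,u')\,p_1^a(a)\le\br(b)\,p_s^b(uau').
\]
A word $z$ has at most $|z|$ factorizations $uxu'$ with $|x|=\ell$. Also $p_1^a(a)\ge e^{-1}$. It follows that
\[
\E_P\sum_{x\in\mathcal X}\frac{p_s^b(uxu')}{p_s^b(uau')}
\le\frac e{N_a}\sum_b\br(b)\sum_{u,u'}\sum_{x\in\mathcal X}p_s^b(uxu')
\le\frac{e\cdot e^{\lambda s}}{N_a}=\frac{e^{1+\lambda}}{\br(a)} .
\]
By the concavity of the logarithm and \eqref{eq:X},
\[
g\ge\log|\mathcal X|-1-\lambda+\log\br(a)-h\ell\ge1 .
\]
Thus $\sigma^2=\lim_se^{-\lambda s}\bv_s\br\ge c\,\br(a)e^{-\lambda}>0$.
\end{IEEEproof}

\end{document}
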